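# The Order of the Largest Safe Damping Factor in a Two-parameter Family of Conjugate Gradient Methods with Wu's Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu's stepsize replaces the line search by a curvature estimate taken at $x_k+d_k$ and a damping factor $\delta$. For $\kappa$-strongly convex functions with $\tau$-Lipschitz gradient, its known convergence results require $\delta<\kappa/\tau$. We consider the two-parameter conjugate gradient family with $|\gamma|<1/3$ and $\mu_k$ bounded away from $1$. We prove that the largest safe $\delta$ is, up to constant factors,
$$\Delta=\max\{\kappa/\tau,\ \min\{\kappa,1/\tau\}\},$$
which equals $\sqrt{\kappa/\tau}$ when $\kappa\tau=1$. Below a small multiple of $\Delta$ the method converges linearly. Between a large multiple of $\Delta$ and $2$, one function of two variables makes every member of the family cycle. In the convergent range we also give a scale-dependent rate, whose order is sharp when in addition $\delta\le\kappa/\tau$.

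**Key Words:** Unconstrained optimization, Conjugate gradient methods, Stepsize without line search, Global convergence, Moreau envelope.

**Contents**

1. Introduction
2. Properties of the stepsize
3. Global convergence of the two-parameter family
4. Examples and discussions

## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$
where $f$ is $\kappa$-strongly convex and has a $\tau$-Lipschitz gradient. Put $K=\tau/\kappa$, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The two-parameter family of Chen and Sun [2] is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\frac{g_k^Ty_{k-1}}{D_k}\,d_{k-1},\tag{1.2}$$
$$D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}-\omega_kd_{k-1}^Tg_{k-1},\tag{1.3}$$
with $\mu_k,\omega_k\ge0$ and $\mu_k+\omega_k\le1$. It contains the Polak-Ribière-Polyak, Liu-Storey and Hestenes-Stiefel methods.

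Sun and Zhang [9] replaced the line search by $\alpha_k=-\delta g_k^Td_k/d_k^TQ_kd_k$, with positive definite matrices $Q_k$. Labat and Idier [5] allowed any $\delta\in(0,2)$ when $Q_k$ majorizes the curvature of $f$; see [13] for a more recent family without line search. Wu [11] removed the matrices by evaluating $\bar f_{k+1}=f(x_k+d_k)$ and $\bar g_{k+1}=\nabla f(x_k+d_k)$, and setting
$$\alpha_k=\frac{-\delta g_k^Td_k}{H_k},\qquad H_k=(\bar g_{k+1}-g_k)^Td_k+\gamma\big[6(f_k-\bar f_{k+1})+3(g_k+\bar g_{k+1})^Td_k\big].\tag{1.4}$$
Bouaziz and Laskri [1] studied (1.2)–(1.4). Both [11] and [1] require
$$0<\delta<\kappa/\tau\tag{1.5}$$
and a suitably small $\gamma$.

These analyses use $H_k$ through two-sided bounds, which for $\gamma=0$ read $\kappa\|d_k\|^2\le H_k\le\tau\|d_k\|^2$. Bounds of the same kind underlie the linear convergence of the related Steffensen stepsizes in [12]. Such bounds alone cannot give much more. In one variable, $H_k=\kappa d_k^2$ and $f=\tau x^2/2$ force $\delta<2/K$. Likewise $H_k=\tau d_k^2$ and $f=\kappa x^2/2$ give the factor $1-\delta/K$ per step.

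However, $H_k$ is measured on $f$ itself, at a definite point. Replacing $f$ by $sf$ leaves (1.5) unchanged but moves that point to $x_k+sd_k$. This suggests a question that we have not found in the literature: *how large may $\delta$ really be, as a function of $\kappa$ and $\tau$ separately, and what is then the rate?*

The aim of this paper is to answer it. Let
$$\Delta=\max\Big\{\frac\kappa\tau,\ \min\Big\{\kappa,\frac1\tau\Big\}\Big\}.\tag{1.6}$$
Then $K^{-1}\le\Delta\le K^{-1/2}$, and $\Delta=K^{-1/2}$ when $\kappa\tau=1$. Suppose that $|\gamma|<1/3$ and $\sup_k\mu_k<1$. We prove the following, with constants depending only on these two quantities.

* The largest safe damping factor has order $\Delta$ (Corollary 4.3). The upper bound holds for every formula that uses the same trial point and returns $\delta$ times the exact step on quadratics.
* If $\delta$ is at most a small multiple of $\Delta$, the gradient decreases at least like $e^{-ck/N}$, where
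$$N=\min\Big\{\frac K\delta,\ \ \frac{1+\tau}\delta+\frac1{\sqrt{\kappa\delta}}+\tau K\Big\}\tag{1.7}$$
(Theorem 3.3). The order of $N$ is sharp if also $\delta\le\kappa/\tau$ (Theorem 4.4).
* In the same range, if $f$ is $C^2$ near its minimizer and the Hessian there has condition number $K_*$, then $N$ can be replaced asymptotically by $K_*+1/\delta$ (Theorem 3.4).

The descent relation $g_k^Td_k=-c\|g_k\|^2$ assumed in [1] is not needed, since we prove sufficient descent. Rules that limit the growth of the stepsize between iterations, such as [6], are of a different kind and are not covered.

Section 2 collects the estimates on the stepsize. Section 3 contains the convergence theorems. Section 4 gives the examples that show their sharpness.

## 2. Properties of the stepsize

**Assumption 2.1.** *The function $f$ belongs to the class $\mathcal F(\kappa,\tau)$ of $\kappa$-strongly convex functions with $\tau$-Lipschitz gradient, where $0<\kappa\le\tau$.*

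We write $x^*$ for the minimizer and $f^*=f(x^*)$. We use the standard inequalities [8]
$$\|\nabla f(x)-\nabla f(z)\|^2\le\tau(\nabla f(x)-\nabla f(z))^T(x-z),\tag{2.1}$$
$$2\kappa(f(x)-f^*)\le\|\nabla f(x)\|^2\le2\tau(f(x)-f^*).\tag{2.2}$$

**Assumption 2.2.** *We have $b:=1-3|\gamma|>0$, $\mu_k\le1-m$ for some $m\in(0,1]$ and all $k$, and*
$$0<\delta\le\varepsilon\Delta,\qquad \varepsilon=bm^2/500 .$$

Under this assumption one of two cases occurs.

* **Case I:** $\Delta=\kappa/\tau$, so that $\delta\le\varepsilon\kappa/\tau$.
* **Case II:** $\kappa<1<\tau$, $\delta\le\varepsilon\kappa$ and $\delta\tau\le\varepsilon$.

Below, $c$ and $C$ denote positive constants depending only on $b$ and $m$. We assume $g_1\neq0$ and put
$$e_k=d_k+g_k,\qquad p_k=-g_k^Td_k,\qquad u_k=d_k^Ty_k,\qquad P_k=d_k^T(\bar g_{k+1}-g_k).$$

**Lemma 2.3.** *Let Assumption 2.1 hold, $|\gamma|<1/3$ and $p_k>0$. Then*
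$$\kappa\|d_k\|^2\le H_k\le\tau\|d_k\|^2,\qquad bP_k\le H_k\le2P_k,\tag{2.3}$$
$$u_k\ge\kappa\alpha_k\|d_k\|^2,\qquad \|y_k\|^2\le\tau\alpha_ku_k .\tag{2.4}$$
*Moreover $u_k\le P_k$ if $\alpha_k\le1$, and $u_k\ge P_k$ if $\alpha_k\ge1$.*

**Proof.** Let $\phi(t)=f(x_k+td_k)$. Its derivative is Lipschitz, and $\kappa\|d_k\|^2\le\phi''\le\tau\|d_k\|^2$ almost everywhere. Integration by parts gives
$$H_k=\int_0^1\big(1+\gamma(6t-3)\big)\phi''(t)\,dt .\tag{2.5}$$
The weight lies in $[b,2]$ and has integral $1$. Also $P_k=\int_0^1\phi''$ and $u_k=\int_0^{\alpha_k}\phi''$. All the assertions follow from these formulas and (2.1). □

The next lemma uses the familiar fact that the coefficient in (1.2) is small when the gradient changes little [3]. The new point is Case II. There the step stays inside the segment on which the curvature was measured, and this bounds $y_k$ even when $\alpha_k$ is far larger than $1/\tau$.

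**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold. Then the iteration is well defined, and for all $k$ we have $g_k\ne0$ and*
$$\|e_k\|\le\tfrac14\|g_k\|,\qquad \tfrac34\|g_k\|^2\le p_k\le\tfrac54\|g_k\|^2,\qquad \tfrac34\|g_k\|\le\|d_k\|\le\tfrac54\|g_k\|,\tag{2.6}$$
$$\frac\delta{3\tau}\le\alpha_k\le\frac{4\delta}{3\kappa},\qquad \|e_{k+1}\|\le\frac2m\|y_k\|,\qquad f_k-f_{k+1}\ge\frac{\alpha_k}2\|g_k\|^2 .\tag{2.7}$$
*In Case I, $\tau\alpha_k\le\frac43\varepsilon$. In Case II,*
$$\alpha_k<1,\qquad \alpha_ku_k\le\frac{5\delta}{4b}\|g_k\|^2,\qquad \|e_k\|^2\le\frac{4\delta\tau}{bm^2}\|g_k\|^2 .\tag{2.8}$$

**Proof.** We argue by induction, starting from $e_1=0$. Suppose that $g_k\ne0$ and $\|e_k\|\le\frac14\|g_k\|$. The rest of (2.6) follows at once. The bounds on $\alpha_k=\delta p_k/H_k$ then follow from (2.3) and $p_k\le\|g_k\|\|d_k\|$.

In Case I we get $\tau\alpha_k\le\frac43\varepsilon$, and so $\|y_k\|\le\tau\alpha_k\|d_k\|\le\frac53\varepsilon\|g_k\|$.

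In Case II we get $\alpha_k\le\frac43\varepsilon<1$. Hence $u_k\le P_k\le H_k/b$, that is, $\alpha_ku_k\le\delta p_k/b$. By (2.4),
$$\|y_k\|^2\le\frac{5\delta\tau}{4b}\|g_k\|^2\le\frac{m^2}{400}\|g_k\|^2.\tag{2.9}$$

In both cases $\|y_k\|\le\frac m{20}\|g_k\|$, and in particular $g_{k+1}\ne0$. Since $u_k\ge0$, (1.3) and (2.6) give $D_{k+1}\ge\frac34m\|g_k\|^2$. Therefore
$$\|e_{k+1}\|=\frac{|g_{k+1}^Ty_k|}{D_{k+1}}\|d_k\|\le\frac5{3m}\,\frac{\|g_{k+1}\|\,\|y_k\|}{\|g_k\|}.\tag{2.10}$$
The right side is at most $\frac1{12}\|g_{k+1}\|$, which closes the induction. It is also at most $\frac2m\|y_k\|$, because $\|g_{k+1}\|\le\frac{21}{20}\|g_k\|$. Combining (2.10) with the first inequality of (2.9) gives the last part of (2.8).

Finally, $u_k\le\frac1{16}\|g_k\|^2$, and convexity gives
$$f_k-f_{k+1}\ge-\alpha_kg_{k+1}^Td_k=\alpha_k(p_k-u_k)\ge\tfrac12\alpha_k\|g_k\|^2 .\qquad\square$$

**Lemma 2.5.** *Let Assumptions 2.1 and 2.2 hold, and put $E_k=\|g_k\|^2+2\|e_k\|^2$. Then $\|g_k\|^2\le E_k\le\frac98\|g_k\|^2$ and*
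$$E_{k+1}-E_k\le-2u_k-\|e_k\|^2+\frac{10}{m^2}\|y_k\|^2 .\tag{2.11}$$

**Proof.** The bounds on $E_k$ come from (2.6). Since $g_k=e_k-d_k$,
$$\|g_{k+1}\|^2-\|g_k\|^2=-2u_k+2e_k^Ty_k+\|y_k\|^2\le-2u_k+\|e_k\|^2+2\|y_k\|^2.\tag{2.12}$$
Now add $2\|e_{k+1}\|^2-2\|e_k\|^2$ and use (2.7). □

A large curvature near the trial point shortens the step, even if the iterates never meet that curvature. To account for such steps we use the gap between $f$ and its Moreau envelope [7]:
$$\hat f(x)=\min_z\big\{f(z)+\tfrac14\|z-x\|^2\big\},\qquad M_k=f(x_k)-\hat f(x_k).$$
The function $\hat f$ is convex. If $z$ attains the minimum, then $\nabla\hat f(x)=\nabla f(z)=(x-z)/2$. Bounding $f(z)$ below by the tangent plane at $x_k$ shows that $0\le M_k\le\|g_k\|^2$.

**Lemma 2.6.** *Let Assumptions 2.1 and 2.2 hold. For every $k$,*
$$M_{k+1}-M_k\le\alpha_k\big(u_k+\|e_k\|^2\big)-\frac{\delta}{12(1+\tau)}\|g_k\|^2 .\tag{2.13}$$
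*If $\alpha_k\ge2$, then also*
$$M_{k+1}-M_k\le2\|e_k\|^2+2\|y_k\|^2.\tag{2.14}$$

**Proof.** We drop the index $k$. Let $q=\nabla\hat f(x)$, $z=x-2q$ and $w=g-q$. Convexity of $f$ and of $\hat f$ gives
$$M_{k+1}-M_k\le\alpha g_{k+1}^Td-\alpha q^Td=\alpha(u+w^Td).\tag{2.15}$$

We now bound $w^Td$. Monotonicity of $\nabla f$ between $x$ and $z$ gives $w^Tq\ge0$, so $\|w\|^2\le w^Tg$. Since $d+q=e-w$,
$$\|d+q\|^2\le\|e\|^2-2w^Te+2w^Tg=\|e\|^2-2w^Td=:S .$$
By convexity,
$$P\le f(x+2d)-f(x+d)-g^Td\le f(x+2d)-f(x)-2g^Td.$$
The Lipschitz condition at $z$, together with $f(z)+q^T(x-z)\le f(x)$, yields
$$f(x+2d)\le f(x)+2q^Td+2\tau\|d+q\|^2 .$$
Consequently
$$P\le-2w^Td+2\tau\|d+q\|^2\le(1+2\tau)S,\qquad\text{so}\qquad w^Td\le\frac{\|e\|^2}2-\frac P{2(1+2\tau)} .$$
By (2.3) and (2.6),
$$\alpha P\ge\tfrac12\delta p\ge\tfrac38\delta\|g\|^2 .\tag{2.16}$$
Substituting in (2.15) proves (2.13).

If $\alpha\ge2$, then $d^T\nabla f(x+2d)\le g^Td+u$. Taking $x+2d$ as a competitor in the definition of $\hat f(x)$, we find
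$$M_k\ge f(x)-f(x+2d)-\|d\|^2\ge-2g^Td-2u-\|d\|^2=\|g\|^2-\|e\|^2-2u .$$
Together with $M_{k+1}\le\|g_{k+1}\|^2$ and (2.12), this proves (2.14). □

## 3. Global convergence of the two-parameter family

The method under study is the following.

**Algorithm 3.1.**

Step 0: Choose $x_1$, and put $d_1=-g_1$, $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Evaluate $f$ and $\nabla f$ at $x_k+d_k$, and obtain $\alpha_k$ from (1.4).

Step 3: Obtain $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3). Increase $k$ by one and return to Step 1.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, Algorithm 3.1 satisfies $g_k^Td_k\le-\frac34\|g_k\|^2$ and*
$$f_{k+1}-f^*\le\Big(1-\frac\delta{3K}\Big)(f_k-f^*)$$
*for all $k$. In particular $x_k\to x^*$.*

**Proof.** The first assertion is part of (2.6). By (2.7) and (2.2),
$$f_k-f_{k+1}\ge\kappa\alpha_k(f_k-f^*)\ge\frac{\delta}{3K}(f_k-f^*).\qquad\square$$

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, with $N$ given by (1.7),*
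$$\|g_k\|^2\le CK\,e^{-c(k-1)/N}\,\|g_1\|^2\qquad\text{for all }k.$$

**Proof.** Theorem 3.2 and (2.2) give the estimate with $K/\delta$ in place of $N$. If $\kappa\ge1$, then $N=K/\delta$ and we are done. Assume therefore that $\kappa<1$, and define
$$V_k=E_k+\frac{1+\tau}4M_k+\rho\,(f_k-f^*),$$
where $\rho=0$ in Case I and $\rho=300\,\delta\tau^2/(bm^4)$ in Case II. Then
$$\|g_k\|^2\le V_k\le R\|g_k\|^2,\qquad R=\frac98+\frac{1+\tau}4+\frac\rho{2\kappa}.$$
We have $R\le C(1+\tau+\delta\tau K)$. We also have $R\le CK$, because $\tau<K$, and $\delta\tau\le1$ in Case II. There are three kinds of steps.

(a) *Suppose that $\alpha_k\le2$ and $\tau\alpha_k\le m^2/11$.* Then $\frac{10}{m^2}\|y_k\|^2\le u_k$ by (2.4), and $\frac{1+\tau}4\alpha_k\le1$. Since $f_{k+1}\le f_k$, (2.11) and (2.13) give
$$V_{k+1}-V_k\le-\frac\delta{48}\|g_k\|^2.\tag{3.1}$$

(b) *Suppose that $\alpha_k\le2$ and $\tau\alpha_k>m^2/11$.* By Lemma 2.4 we are in Case II, so $\frac{1+\tau}4\le\frac\tau2$. From (2.8),
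$$u_k\le\frac{14\,\delta\tau}{bm^2}\|g_k\|^2,\qquad \|e_k\|^2\le\frac{4\,\delta\tau}{bm^2}\|g_k\|^2 .$$
By (2.11), (2.4), (2.13) and (2.7),
$$V_{k+1}-V_k\le\tau\alpha_k\Big[\frac{10}{m^2}u_k+\frac{u_k+\|e_k\|^2}2\Big]-\frac\delta{48}\|g_k\|^2-\frac\rho2\alpha_k\|g_k\|^2 .$$
The bracket is at most $149\,\delta\tau\|g_k\|^2/(bm^4)$. The last term therefore absorbs the first, and (3.1) holds again.

(c) *Suppose that $\alpha_k>2$.* By Lemma 2.4 we are in Case I and $\tau\alpha_k\le m^2/11$. Thus $\tau<1$ and $R\le2$. From (2.11), (2.14) and (2.4),
$$V_{k+1}-V_k\le-2u_k+\frac{11}{m^2}\|y_k\|^2\le-u_k .$$
Lemma 2.3, (2.16) and (2.6) give
$$u_k^2\ge P_k\cdot\kappa\alpha_k\|d_k\|^2\ge\tfrac{27}{128}\kappa\delta\|g_k\|^4.$$
Hence $V_{k+1}\le(1-\frac16\sqrt{\kappa\delta})V_k$.

In (a) and (b) we have $V_{k+1}\le(1-\frac{\delta}{48R})V_k$, where $R/\delta\le C(\frac{1+\tau}\delta+\tau K)$. So every step multiplies $V_k$ by at most $1-c/N'$, where $N'$ is the second entry of the minimum in (1.7). Since $V_1\le CK\|g_1\|^2$, the theorem follows. □

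**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $f$ is $C^2$ near $x^*$, and let $K_*$ be the condition number of $A=\nabla^2f(x^*)$. Then*
$$1-\delta\le\liminf_{k\to\infty}\|g_k\|^{1/k}\le\limsup_{k\to\infty}\|g_k\|^{1/k}\le\exp\Big(-\frac c{K_*+1/\delta}\Big).$$

**Proof.** Let $\kappa_*\le\tau_*$ be the extreme eigenvalues of $A$. Since $x_k\to x^*$ and $d_k\to0$, (2.5) gives $H_k=(1+o(1))d_k^TAd_k$. Similarly,
$$u_k=(1+o(1))\alpha_kd_k^TAd_k=(1+o(1))\delta p_k.$$
Thus, for large $k$,
$$\tfrac12\delta\|g_k\|^2\le u_k\le2\delta\|g_k\|^2,\qquad \|y_k\|^2\le2\tau_*\alpha_ku_k,\qquad f_k-f^*\le\|g_k\|^2/\kappa_* .$$
The middle inequality holds because the mean Hessian along the step is positive definite with norm at most $2\tau_*$.

Put $W_k=E_k+80\,\delta\tau_*m^{-2}(f_k-f^*)$. By (2.11) and (2.7), for large $k$,
$$W_{k+1}-W_k\le-\delta\|g_k\|^2,\qquad \|g_k\|^2\le W_k\le(2+80\,\delta K_*m^{-2})\|g_k\|^2.$$
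This proves the upper bound.

For the lower bound, Taylor's formula gives
$$f_k-f_{k+1}=\big(\delta-\tfrac12\delta^2+o(1)\big)\frac{p_k^2}{d_k^TAd_k},\qquad \frac{p_k^2}{d_k^TAd_k}\le g_k^TA^{-1}g_k=(2+o(1))(f_k-f^*).$$
Hence $f_{k+1}-f^*\ge((1-\delta)^2-o(1))(f_k-f^*)$, and (2.2) completes the proof. □

## 4. Examples and discussions

In place of numerical tests we give exact examples. The first is obtained by interpolation, a technique used in [4] to produce cycles of other first-order methods.

We need Theorem 4 of [10]. It states that, for $\kappa<\tau$, a finite set of triples $(x,g,f)$ consists of points, gradients and values of a function in $\mathcal F(\kappa,\tau)$ if and only if every ordered pair of triples satisfies
$$f'-f-g^T(x'-x)\ge\frac{\frac1\tau\|g'-g\|^2+\kappa\|x'-x\|^2-\frac{2\kappa}\tau(g'-g)^T(x'-x)}{2(1-\kappa/\tau)}.$$
When $\tau\ge4\kappa$, the Cauchy-Schwarz inequality shows that it suffices to have
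$$f'-f-g^T(x'-x)\ge\tfrac1\tau\|g'-g\|^2+\kappa\|x'-x\|^2.\tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. If $C_0\Delta\le\delta<2$, then there are $f\in\mathcal F(\kappa,\tau)$ on $\mathbb R^2$ and a point $x_1$ such that Algorithm 3.1 has period six, for every real $\gamma$ and all $\mu_k,\omega_k\ge0$ with $\mu_k+\omega_k\le1$. Along the cycle, $\|g_k\|\ge1$ and $g_k^Td_k=-\|g_k\|^2$.*

**Proof.** Consider the data

| $i$ | $X_i$ | $G_i$ | $F_i$ | $Z_i$ | $a_i$ |
|---|---|---|---|---|---|
| 1 | $(13,7)$ | $(1,0)$ | 13 | $(-1,0)$ | 10 |
| 2 | $(3,7)$ | $(0,2)$ | 11 | $(-4,-2)$ | 5 |
| 3 | $(-17,-3)$ | $(-1,1)$ | 19 | $(1,-1)$ | 4 |

Extend them to indices modulo $6$: when $i$ increases by $3$, the vectors change sign and $F_i,a_i$ are unchanged. Let
$$Q=\frac1{10}\begin{pmatrix}1&-1\\-1&2\end{pmatrix},$$
which is positive definite with norm less than $1$. Direct computation gives
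$$X_{i+1}=X_i+a_iZ_i,\qquad -G_i^TZ_i=\|G_i\|^2=a_iZ_i^TQZ_i .\tag{4.2}$$

The affine functions $\ell_i(x)=F_i+G_i^T(x-X_i)$, $i=1,\dots,6$, take the values
$$\begin{aligned}&(13,11,-1,-13,-17,11)&&\text{at }X_1,\\&(3,11,9,-3,-17,1)&&\text{at }X_2,\\&(-17,-9,19,17,3,-9)&&\text{at }X_3.\end{aligned}$$
By symmetry, $B_{ij}:=F_j-\ell_i(X_j)\ge2$ for all $i\ne j$, while $B_{ii}=0$.

*Choice of scale.* Let $L\ge3$ be an absolute constant, to be taken large, and let $C_0=L^2$. From $\delta\ge L^2\Delta$ we get $L\kappa\le\delta\tau/L$, and so $\tau\ge4\kappa$. We also get $\delta\ge L^2\kappa$ or $\delta\ge L^2/\tau$. Take $\lambda=L\kappa$ if the first of these holds, and $\lambda=\delta\tau/L$ otherwise. With $h=\delta/\lambda$,
$$\kappa\le\frac\lambda L,\qquad \frac\lambda\tau\le\frac2L,\qquad \kappa h\le\frac2L,\qquad \frac1\tau\le\frac hL,\qquad \max\{h,\lambda\}\ge L.\tag{4.3}$$

*Construction of $f$.* For each $i$ and each $v\in\{0,Z_i\}$, prescribe the triple
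$$\Big(hX_i+v,\quad G_i+\lambda Qv,\quad hF_i+G_i^Tv+\tfrac\lambda2v^TQv\Big).\tag{4.4}$$
For the triples indexed by $(i,v)$ and $(j,v')$, the left side of (4.1) equals $T+r$, where
$$T=hB_{ij}+\tfrac\lambda2(v'-v)^TQ(v'-v),\qquad r=(G_j-G_i)^Tv'-\delta\,v^TQ(X_j-X_i).$$
By (4.3), the right side of (4.1) is at most
$$\frac hL\big(4\|X_j-X_i\|^2+2\|G_j-G_i\|^2\big)+\frac{6\lambda}L\|v'-v\|^2.$$
This is at most $T/2$ when $L$ is large.

The term $r$ vanishes if $i=j$ or $v=v'=0$. In all other cases $i\ne j$ and $v\ne v'$, because the six vectors $Z_i$ are distinct and nonzero. Then $T$ is at least an absolute multiple of $\max\{h,\lambda\}\ge L$, whereas $|r|$ is bounded by an absolute constant. So $|r|\le T/2$ when $L$ is large. Thus (4.1) holds, and some $f\in\mathcal F(\kappa,\tau)$ interpolates (4.4).

*The orbit.* Start at $x_1=hX_1$, so that $d_1=-G_1=Z_1$. Suppose that $x_k=hX_k$ and $d_k=Z_k$. By (4.4), the bracket in (1.4) is zero and $H_k=\lambda Z_k^TQZ_k$. By (4.2), $\alpha_k=ha_k$ and $x_{k+1}=hX_{k+1}$.

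It remains to check the directions.

* For $k=1$ we have $\|g_1\|^2=d_1^Ty_1=-d_1^Tg_1=1$, so $D_2=1$. Since $g_2^Ty_1=4$, we get $d_2=-G_2+4Z_1=Z_2$.
* For $k=2$ we have $g_3^Ty_2=0$ and $D_3=4+2\mu_3>0$, so $d_3=-G_3=Z_3$.
* For $k=3$ we have $g_4^Ty_3=0$ and $D_4=2-\mu_4>0$, so $d_4=-G_4=Z_4$.

The later steps repeat these up to sign. □

**Remark 4.2.** At every iteration, the values and gradients at $x_k$ and $x_k+d_k$ are those of a quadratic with Hessian $\lambda Q$. The same cycle therefore occurs for *any* formula that uses only these data and returns $\delta$ times the exact step on strictly convex quadratics.

Fix $\gamma$ and the sequences $\mu_k,\omega_k$. Let $\delta^*(\kappa,\tau)$ be the supremum of the numbers $\bar\delta$ such that, for every $\delta\in(0,\bar\delta]$, Algorithm 3.1 is well defined and converges to $x^*$ for all $n$, all $f\in\mathcal F(\kappa,\tau)$ and all $x_1$.

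**Corollary 4.3.** *If $|\gamma|<1/3$ and $\mu_k\le1-m$ for all $k$, where $m\in(0,1]$, then*
$$\frac{(1-3|\gamma|)m^2}{500}\,\Delta\le\delta^*(\kappa,\tau)\le C_0\,\Delta .$$

**Proof.** The lower bound is Theorem 3.2. For $f=\kappa x^2/2$ we have $x_{k+1}=(1-\delta)x_k$ as long as the iteration is defined, so $\delta^*\le2$. If $C_0\Delta<2$, Theorem 4.1 applies. □

We turn to the rate. Let
$$N_0=\min\Big\{\frac K\delta,\ \frac{1+\tau}\delta+\frac1{\sqrt{\kappa\delta}}\Big\}.$$
If $\delta\le\kappa/\tau$, then $\tau K\le\tau/\delta$, and hence $N_0\le N\le2N_0$.

**Theorem 4.4.** *Let Assumption 2.2 hold, with given sequences $\mu_k,\omega_k$. There are $f\in\mathcal F(\kappa,\tau)$ on $\mathbb R$ and a point $x_1$ with $g_1\neq0$ such that*
$$|g_k|\ge e^{-C(k-1)/N_0}|g_1|\qquad\text{for all }k.$$

**Proof.** We have $N_0\le N_1+N_2+N_3$, where
$$N_1=\frac1\delta,\qquad N_2=\frac{\min\{K,\tau\}}\delta,\qquad N_3=\min\Big\{\frac K\delta,\frac1{\sqrt{\kappa\delta}}\Big\}.$$
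It suffices to give, for each $j$, an example in which $|g_{k+1}|\ge(1-r)|g_k|$ for all $k$, with $r\le\min\{\frac12,C/N_j\}$. In one variable the iteration reads $x_{k+1}=x_k-\delta g_kd_k^2/H_k$.

(1) The function $\kappa x^2/2$ gives $r=\delta$. This settles $N_1$. It also settles $N_2$ when $\tau<3$, and $N_3$ when $\kappa\ge\delta/4$.

(2) Let $\tau\ge3$ and $a=\max\{\kappa,3\}$. Take $f'(x)=ax$ for $x\ge0$ and $f'(x)=\tau x$ for $x<0$, and let $x_1>0$. If $x_k>0$, then $d_k\le-\frac94x_k$ by (2.6). At least half of the trial segment then lies in $x<0$, so $H_k\ge bP_k\ge\frac12b\tau d_k^2$. Therefore $x_{k+1}\ge(1-r)x_k$, where
$$r=\frac{2a\delta}{b\tau}\le\min\Big\{\frac12,\frac6{bN_2}\Big\}.$$

(3) Let $\kappa<\delta/4$ and $\lambda=\min\{\tau,\sqrt{\kappa\delta}\}$. Then $\kappa\le\lambda\le\tau$ and $\lambda<\delta/2$. We construct $f$ from right to left, starting with $x_1=0$, $g_1=1$ and $f''=\kappa$ on $(0,\infty)$.

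Suppose that $f$ is defined on $[x_k,\infty)$, that this interval contains all earlier trial points, and that $g_k>0$. Then $d_k$ is determined. Applying Lemma 2.4 to any extension of $f$ in $\mathcal F(\kappa,\tau)$ gives $\frac34g_k\le-d_k\le\frac54g_k$.

Set $f''=\lambda$ on $(x_k+d_k,x_k)$. Then $H_k=\lambda d_k^2$, and
$$x_{k+1}=x_k-\delta g_k/\lambda<x_k+d_k.$$
Set $f''=\kappa$ on $(x_{k+1},x_k+d_k)$. Since $\lambda^2\le\kappa\delta$,
$$g_{k+1}\ge\Big(1-\frac54\lambda-\frac{\kappa\delta}\lambda\Big)g_k\ge(1-r)g_k,\qquad r=\frac{9\kappa\delta}{4\lambda}=\frac9{4N_3}\le\frac94\delta .$$
The points $x_k$ decrease to a finite limit, because $g_k>0$ and $f''\ge\kappa$. To the left of this limit set $f''=\kappa$. □

**Remark 4.5.** The number $1/3$ in Assumption 2.2 cannot be increased. Let $s=3|\gamma|>1$ and $K\ge(s+1)^2/(s-1)^2$. The positive and negative parts of the weight in (2.5) have integrals $(s+1)^2/(4s)$ and $(s-1)^2/(4s)$. On the first trial segment, in one variable, take $f''=\kappa$ where the weight is positive and $f''=\kappa(s+1)^2/(s-1)^2$ where it is negative. Then $H_1=0$, and the method breaks down for every $\delta$.

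Table 1 lists the orders given by Corollary 4.3 and Theorems 3.3 and 4.4, for fixed $|\gamma|<1/3$ and $m$. All entries are sharp up to constant factors.

**Table 1**

| Scale of $f$ | Largest safe $\delta$ | Worst-case $N$ at $\delta=\varepsilon/K$ |
|---|---|---|
| $\tau\le K^{-2}$ | $1/K$ | $K^2$ |
| $K^{-2}\le\tau\le1$ | $1/K$ | $K/\sqrt\tau$ |
| $1\le\tau\le\sqrt K$ | $\tau/K$ | $K\tau$ |
| $\sqrt K\le\tau\le K$ | $1/\tau$ | $K\tau$ |
| $\tau\ge K$ | $1/K$ | $K^2$ |

The values $1/K$ and $K^2$, which follow from two-sided bounds on $H_k$ alone, describe Wu's formula only when the trial point is very near or very far. At $\tau=1$ the worst-case $N$ improves to order $K$. At $\kappa\tau=1$ the safe damping factor improves to order $K^{-1/2}$.

The second improvement has a direct effect on speed. Let $\kappa\tau=1$ and $K\ge\varepsilon^{-2}$, so that Assumption 2.2 covers the whole range (1.5), and let $f$ be $C^2$ near $x^*$. By Theorem 3.4, every $\delta$ in (1.5) has an asymptotic factor above $1-1/K$, however well conditioned the minimizer is. The choice $\delta=\varepsilon K^{-1/2}$ is still globally convergent, and its factor is at most $\exp(-c/(\sqrt K+K_*))$.

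Some points remain open. We have not optimized the constants; in Case I our range is smaller than (1.5) by the factor $\varepsilon$. We do not know whether the term $\tau K$ in (1.7) is needed when $\delta$ is much larger than $\kappa/\tau$. The convergence theorems do not cover $|\gamma|=1/3$ or the Hestenes-Stiefel limit $\mu_k\to1$, although Theorem 4.1 applies to both.
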